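# Secrecy Capacity Regions of the Physically Degraded Broadcast Channel: Public Feedback for Two Receivers and Secure Feedback for $K$ Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Confidential messages are sent over a finite, physically degraded broadcast channel (BC) whose weakest output goes to an external wiretapper. Feedback from each receiver reaches the transmitter and the stronger receivers, but not the weaker ones. Under *public* feedback, the wiretapper hears all feedback and its own output is fed back as well. We find the single-letter secrecy capacity region of every such channel with two receivers. Public feedback is useless with one receiver, and also without a wiretapper. Here it can enlarge the region, and can even raise the secrecy capacity of the weaker receiver from zero. For $K$ receivers we give bounds that meet when the first $K-1$ outputs are functions of the input and the wiretapper's output, and we show that the gain can approach a factor of $K$. Under *secure* output feedback, we find the region for every $K$.

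## I. Introduction

Wyner [1] and Csiszár and Körner [2] showed how channel noise can conceal a message from a wiretapper. The secrecy capacity region of the degraded BC with an external wiretapper was later given by Bagherikaram *et al.* [3] for two receivers, and by Choo and Wong [4] and Ekrem and Ulukus [5] for $K$ receivers. These results assume that nothing returns to the transmitter, although most broadcast systems have a return link.

Two classical theorems suggest that a return link open to the wiretapper should not matter. El Gamal [6] proved that feedback does not enlarge the capacity region of a physically degraded BC. Maurer [7] and Ahlswede and Csiszár [8] proved that public discussion does not increase the secrecy capacity of a physically degraded wiretap channel. The channel of [4] combines these two models. However, the auxiliary random variables in the converse of [4] contain *future* outputs of the wiretapper, and feedback destroys the Markov conditions that they need. We show that this obstacle is real, and we determine what replaces the region of [4] in the following cases.

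- With public feedback and two receivers, we find the region of every finite physically degraded channel (Theorem 1).
- With public feedback and $K$ receivers, we find the region when the first $K-1$ outputs are functions of the input and the wiretapper's output, and give bounds otherwise (Theorem 2).
- With secure output feedback, we find the region for every $K$ (Theorem 3).

Throughout, a receiver hears the feedback of weaker receivers only, and public feedback includes the wiretapper's output. When each output is a function of the preceding one, our results hold for ordinary, separate feedback links.

The code for Theorem 1 sends the weak receiver's layer above that receiver's decoding rate. The strong receiver computes the missing information and masks it with channel noise that the two receivers share. It then publishes the result, and the transmitter forwards it. The same published bits help the transmitter to learn the weak receiver's output, from which a key is drawn.

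The closest earlier results concern one confidential message or a different secrecy requirement. Ahlswede and Cai [9] obtained the case $K=1$ of Theorem 3. Rate-limited secure feedback and noisy feedback for one receiver were studied in [10] and [11]. Dai *et al.* [12] considered feedback over a degraded BC in which the weaker receiver is the wiretapper. Czap *et al.* [13] studied erasure BCs with public state feedback and messages that are secret from the other receivers.

We borrow several techniques. Encrypting each block with a key from the previous one comes from [9]. Key generation with helper terminals comes from Csiszár and Narayan [14], and block Markov resolution from Cover and El Gamal [15]. Our converse adapts arguments from [6]–[8].

Section II defines the model. Section III states the results and gives examples, with achievability in Section III-A and the equivocation calculation in Section III-B. Section IV proves the converses, and Section V concludes.

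## II. Channel Model

Boldface letters denote sequences, and $\mathbf X^i=(X_1,\dots,X_i)$. For variables indexed by the receivers, we write $Y_{\ge k}=(Y_k,\dots,Y_K)$, and similarly $Y_{>k}$ and $Y_{<k}$. For rates, $R_{\ge k}=R_k+\dots+R_K$. Logarithms are binary, $h$ is the binary entropy function, and $[a]^+=\max\{a,0\}$.

The channel is memoryless and has finite alphabets. With $Y_0=X$ and $Y_{K+1}=Z$, its law is

$$p(y_1,\dots,y_K,z|x)=\prod_{k=1}^{K+1}p(y_k|y_{k-1}).\tag{1}$$

The messages $W_1,\dots,W_K$ are independent and uniform, with rates $R_1,\dots,R_K$ over $n$ channel uses. The transmitter has private randomness $\Omega_0$, and we put $A=(W_1,\dots,W_K,\Omega_0)$.

*Public feedback.* Receiver $k$ has independent private randomness $\Omega_k$. After the $i$th channel use, $Z_i$ is disclosed to all terminals. Then, in the order $k=K,\dots,1$, receiver $k$ sends a symbol $F_{k,i}$ from a finite alphabet of unrestricted size. This symbol is a function of $(\Omega_k,\mathbf Y_k^i,\mathbf Z^i,\mathbf F_{>k}^i)$, and receiver $k$ decodes $W_k$ from the same variables with $i=n$. Let

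$$T_i=(\mathbf Z^{i-1},\mathbf F_1^{i-1},\dots,\mathbf F_K^{i-1}).$$

The input $X_i$ is a function of $(A,T_i)$, and the wiretapper observes $V=T_{n+1}$.

*Secure feedback.* After the $i$th use, $Y_{k,i}$ is passed to the transmitter and to receivers $1,\dots,k-1$. Receiver $k$ decodes from $\mathbf Y_{\ge k}$, and the wiretapper observes $V=\mathbf Z$.

A rate tuple is achievable if the error probability and $\frac1nI(W_1,\dots,W_K;V)$ both tend to zero along a sequence of codes. The secrecy capacity region is the closure of the set of achievable tuples. Our codes satisfy the stronger condition $I(W_1,\dots,W_K;V)\to0$.

Call the channel *nested* if $Y_{k+1}$ is a function of $Y_k$ for $k=1,\dots,K$. Our codes use no randomness at the receivers. On a nested channel, each receiver can therefore compute everything that it would overhear, and receiver $K$ can return $Z_i$ itself. For nested channels, the theorems thus also hold with $K$ separate feedback links and no signal from the wiretapper.

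## III. The Secrecy Capacity Regions

For a Markov chain $U_K\to\dots\to U_2\to X\to Y_1\to\dots\to Z$, put $U_1=X$, let $U_{K+1}$ be constant, and define

$$D_k=\sum_{j=k}^K I(U_j;Y_j|U_{j+1}),\qquad H_k=\sum_{j=k}^K H(Y_j|Y_{j+1},U_{j+1}).\tag{2}$$

Without feedback, the secrecy capacity region is described by $R_{\ge k}\le D_k-I(U_k;Z)$ for $k=1,\dots,K$ [4], [5].

*Theorem 1:* For the channel (1) with $K=2$ and public feedback, the secrecy capacity region is the closure of the set of pairs satisfying

$$R_2\le\min\{I(U;Y_2),\ I(Y_1;Y_2|Z,T)\},\tag{3a}$$

$$R_1+R_2\le I(U;Y_2|T)+I(X;Y_1|U)-I(X;Z|T)+\rho\tag{3b}$$

for some $T\to U\to X\to Y_1\to Y_2\to Z$, where

$$\rho=\min\{I(T;Y_2),\ I(U;Y_1|Y_2,T),\ \nu\},\qquad \nu=I(Y_1;Y_2|X,Z).\tag{3c}$$

*Theorem 2:* For the channel (1) with any $K$ and public feedback, the secrecy capacity region contains every tuple that, for some $U_K,\dots,U_2$, satisfies

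$$R_{\ge k}\le\min\Big\{D_k,\ \sum_{j=k}^K I(Y_{k-1};Y_j|Y_{j+1},U_{j+1})\Big\},\qquad k=1,\dots,K.\tag{4}$$

It is contained in the closure of the set obtained by replacing $Y_{k-1}$ with $Y_{j-1}$ in (4). The two bounds agree if $Y_1,\dots,Y_{K-1}$ are functions of $(X,Z)$.

*Theorem 3:* For the channel (1) with any $K$ and secure feedback, the secrecy capacity region is the closure of the set of tuples that, for some $U_K,\dots,U_2$, satisfy

$$R_{\ge k}\le\min\{D_k,H_k\},\qquad k=1,\dots,K.\tag{5}$$

*Proof:* Sections III-A and III-B prove the direct parts. Section IV proves the converses and the last claim of Theorem 2. ■

In Theorem 1, $T$ is a layer known to the wiretapper, and $\rho$ is the rate of masked information that it carries. The three terms in (3c) are the room in this layer, the decoding advantage of receiver 1, and the noise shared by the receivers.

Degradedness gives $I(U;Y_1|Y_2,T)=I(U;Y_1|T)-I(U;Y_2|T)$ and $I(Y_1;Y_2|Z,T)=I(X;Y_2|T)-I(X;Z|T)+\nu$. Hence (3b) is equivalent to the three bounds

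$$R_1+R_2\le I(U;Y_2)+I(X;Y_1|U)-I(X;Z|T),\tag{6a}$$

$$R_1+R_2\le I(X;Y_1|Z,T),\tag{6b}$$

$$R_1+R_2\le I(Y_1;Y_2|Z,T)+I(X;Y_1|Y_2,U).\tag{6c}$$

All bounds depend only on $p(x)$, the entropies of $Y_1,Y_2,Z$ given $T$, and those of $Y_1,Y_2$ given $U$. By the support lemma [16], it suffices to take $|\mathcal T|\le|\mathcal X|+4$ and $|\mathcal U|\le|\mathcal T|(|\mathcal X|+1)$.

*Corollary 1:* Let $K=2$, and let $C_2=\max_{p(x)}I(X;Y_2|Z)$ be Wyner's secrecy capacity for receiver 2. Suppose that $I(X;Z)$, $I(X;Y_1|Y_2)$ and $\nu$ are positive for some maximizing $p(x)$. Then public feedback achieves a rate $R_2>C_2$.

*Proof:* Take $T$ constant, and let $U$ be $X$ erased with probability $\eta$. With $R_1=0$, the bounds on $R_2$ in (3) are $(1-\eta)(C_2+I(X;Z))$, $C_2+\nu$ and $C_2+\eta I(X;Y_1|Y_2)$. All three exceed $C_2$ for small $\eta>0$. ■

*Example 1 (binary symmetric cascade):* Let the three links be binary symmetric, with crossover probabilities $q_1,q_2,q_3\in(0,\frac12)$. Writing $*$ for binary convolution, put $p_k=q_1*\dots*q_k$ and $c_k(s)=h(s*p_k)-h(p_k)$. Then $\nu=h(p_2)-h(p_3)+h(q_2*q_3)-h(q_2)$. The region is the union over $0\le a\le t\le\frac12$ of

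$$R_2\le\min\{c_2(\tfrac12)-c_2(a),\ c_2(t)-c_3(t)+\nu\},$$

$$R_1+R_2\le\min\big\{c_1(t),\ c_1(a)-c_2(a)+\min\{c_2(\tfrac12),\,c_2(t)+\nu\}\big\}-c_3(t).$$

Symmetric binary auxiliaries attain these values. For general auxiliaries, define $t$ and $a$ by $I(X;Z|T)=c_3(t)$ and $I(X;Y_2|U)=c_2(a)$. Mrs. Gerber's lemma [16] gives $I(X;Y_k|T)\le c_k(t)$ for $k=1,2$ and $I(X;Y_1|U)\le c_1(a)$. Also $a\le t$, since $I(X;Y_2|U)\le I(X;Y_2|T)$. Substitution in (3a) and (6) proves the claim.

Here $Y_1$ and $Y_2$ are dependent given $(X,Z)$, so $\nu>0$. By Corollary 1, public feedback enlarges the region of every such cascade.

*Example 2 (the layer $T$ is needed):* Let $X$ be binary, let $\Lambda$ and $\Theta$ be independent uniform noise bits, and take the nested channel

$$Y_1=(X,\Lambda,\Theta),\qquad Y_2=(\Lambda X,\Lambda,\Theta),\qquad Z=(\Lambda X,\Lambda).$$

Since $I(X;Y_2|Z)=0$, we have $R_2=0$ without feedback. Put $a=H(X|U)$ and $t=H(X|T)$. A uniform input is optimal, every $0\le a\le t\le1$ is possible, and (3) becomes

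$$R_2\le\tfrac12(1-a),\qquad R_1+R_2\le\tfrac12\big(a+\min\{1-t,\,t-a\}\big).$$

The region with public feedback is therefore $2R_1+3R_2\le1$. A constant $T$ gives only $2R_1+4R_2\le1$.

*Example 3 (a gain approaching $K$):* Let $X$ be binary, and let a random level $\Lambda$ have $\Pr\{\Lambda\ge k\}=p_k$. Output $k$, for $k=1,\dots,K+1$, consists of $\Lambda$ and, if $\Lambda\ge k$, of $X$. Without feedback, the region is $\sum_kR_k/(p_k-p_{K+1})\le1$. With public feedback, Theorem 2 is tight. Setting $a_j=H(X|U_{j+1})$, it gives

$$R_{\ge k}\le\min\Big\{\sum_{j=k}^Kp_j(a_j-a_{j-1}),\ \sum_{j=k}^K(p_j-p_{j+1})a_j\Big\},\qquad 0=a_0\le\dots\le a_K\le1.$$

For $K\ge2$ and small $\eta$, take $p_{K+1}=\frac12$, $p_k=\frac12+\eta^k$, and $a_j=1-2(K-j)\eta$ for $j\ge1$. The tuple with $R_{\ge k}=(1-2K\eta)\eta^k$ lies in the region. As $\eta\to0$, it has $\sum_kR_k/(p_k-p_{K+1})\to K$.

### *A. Proof of Achievability*

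We first remove some degenerate cases. In Theorem 2, if $K\ge2$ and $R_K=0$, delete receiver $K$ and $U_K$. No remaining bound decreases, because

$$I(U_{K-1};Y_{K-1}|U_K)+I(U_K;Y_K)\le I(U_{K-1};Y_{K-1}),$$

$$I(Y_{k-1};Y_{K-1}|Y_K,U_K)+I(Y_{k-1};Y_K|Z)\le I(Y_{k-1};Y_{K-1}|Z).$$

In Theorem 1, the case $R_2=0$ reduces by (6b) to Theorem 2 with $K=1$. Thus we may assume $R_K>0$ in Theorems 1 and 2. After scaling all rates by a factor just below one, we may assume in all three theorems that every bound with a positive left side is strict.

The code has $N$ blocks of length $m$. Fix $\epsilon>0$, small compared with the slack in the bounds, and with $\rho$ if $\rho>0$. We write "w.h.p." when the probability of failure decays exponentially in $m$, and we ignore the rounding of string lengths.

For Theorem 1, put $U_2=U$ and $U_3=T$. For Theorems 2 and 3, let $T=U_{K+1}$ be constant and put $\rho=0$. Steps 1–3 concern a single block with uniformly distributed indices.

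1) Random codebook generation:

Layer $j$ has an index $J_j$ of $mr_j$ bits, where

$$r_{K+1}=[I(T;Y_K)-\epsilon]^+,\qquad r_j=[I(U_j;Y_j|U_{j+1})-\epsilon]^+\quad(j\le K).$$

For Theorem 1, increase $r_2$ by $[\rho-2\epsilon]^+$. Draw the codewords $\mathbf t(J_{K+1})$ i.i.d. from $p(t)$. For $j=K,\dots,1$, draw each $\mathbf u_j(J_{K+1},\dots,J_j)$ from its parent codeword through $p(u_j|u_{j+1})$. The channel input is $\mathbf u_1(J)$, where $J=(J_{K+1},\dots,J_1)$.

2) Decoding of the indices:

Joint typicality decoding [16] has the following standard property.

(P) Suppose that receiver $k$ knows $J_{K+1},\dots,J_{j+1}$, and all bits of $J_j$ outside a fixed set of at most $m[I(U_j;Y_k|U_{j+1})-\epsilon]^+$ positions. Then it recovers $J_j$ w.h.p. For $j=K+1$, the conditioning is absent.

A receiver that lacks $m\ell$ further bits can try all their values. It then obtains a list of at most $2^{m\ell}$ candidates that contains the true index w.h.p.

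By degradedness, receiver $k$ recovers $J_{K+1},\dots,J_k$, with one exception. In Theorem 1, receiver 2 obtains $J_3$ and a list of at most $2^{m[\rho-2\epsilon]^+}$ candidates for $J_2$. Receiver 1 does recover $J_2$, because $I(U;Y_2|T)+\rho\le I(U;Y_1|T)$.

3) Feedback and key generation:

A *hash of rate $r$* is the value of a uniformly random function with $mr$ output bits. All hash functions are drawn independently. Feedback is sent after the last symbol of the block.

For Theorem 1, we use three levels of hashes.

| Argument | Public hash and its rate | Key and its rate |
|---|---|---|
| $\mathbf Y_2$ | $F_2$: $H(Y_2\vert Y_1,Z)+\epsilon$ | $S_2$: $R_2$ |
| $(\mathbf Y_2,J_2)$ | $C$: $[\rho-\epsilon]^+$ | none |
| $(\mathbf Y_2,J_2,J_1)$ | $F_1$: $\nu-[\rho-\epsilon]^+$ | $S_1$: $R_1$ |

Receiver 2 publishes $F_2$. For a sufficiently small typicality parameter, at most $2^{m(H(Y_2|Y_1,Z)+\epsilon/2)}$ sequences are typical with $(\mathbf Y_1,\mathbf Z)$. Receiver 1 therefore identifies $\mathbf Y_2$ w.h.p. It then publishes $C$ and $F_1$.

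The three public hashes have total rate $H(Y_2|X,Z)+\epsilon$. Since the transmitter knows $(J,\mathbf X,\mathbf Z)$, it identifies $\mathbf Y_2$ w.h.p. in the same way. Once receiver 2 learns $C$, it can also eliminate every false candidate for $J_2$ w.h.p. If $\rho=0$, its list already has only one member.

For Theorems 2 and 3, $C$ is empty and the levels are $\mathbf Y_{\ge K},\dots,\mathbf Y_{\ge1}$. The key $S_k$ is a hash of $\mathbf Y_{\ge k}$ of rate $R_k$. Under secure feedback nothing else is needed.

For Theorem 2, put $\phi_k=H(Y_{\ge k}|Y_{k-1},Z)$ and $\phi_{K+1}=0$. In the order $k=K,\dots,1$, receiver $k$ publishes a hash $F_k$ of $\mathbf Y_{\ge k}$ of rate $\phi_k-\phi_{k+1}+\epsilon$. Terminal $k-1$, which is the transmitter when $k=1$, then looks for the value of $\mathbf Y_{\ge k}$ that is typical with $(\mathbf Y_{k-1},\mathbf Z)$ and agrees with $F_{\ge k}$.

For $k\le l\le K$, degradedness gives $\phi_{l+1}\le H(Y_{>l}|Y_{k-1},Z)$, so that

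$$\phi_k-\phi_{l+1}\ge H(Y_k,\dots,Y_l|Y_{k-1},Y_{>l},Z).\tag{7}$$

A candidate whose last incorrect component is $\mathbf Y_l$ agrees with $F_k,\dots,F_l$ with probability at most $2^{-m(\phi_k-\phi_{l+1}+\epsilon)}$. By (7) and the union bound, the search succeeds w.h.p.

In all three cases, both the transmitter and receiver $k$ now know $S_k$.

4) Encoding and decoding of the messages:

Each block uses an independent codebook and independent hash functions. In block 1, $J$ is uniformly random. In block $b+1$, the string $J$ is

$$\big(C^{(b)},\ W_K^{(b)}\oplus S_K^{(b)},\ \dots,\ W_1^{(b)}\oplus S_1^{(b)},\ \text{fresh uniform bits}\big).\tag{8}$$

Here $C^{(b)}$ and $S_k^{(b)}$ come from block $b$, and $W_k^{(b)}$ is the $b$th piece of $W_k$, of $mR_k$ bits. The pieces in the last block are set to zero, which reduces the rates by the factor $(N-2)/N$.

The string $C^{(b)}$ fits within $J_{K+1}$ because $\rho\le I(T;Y_K)$. The $k$th ciphertext fits within $(J_{K+1},\dots,J_k)$. For Theorems 2 and 3, this follows from the bounds $D_k$. For Theorem 1, it follows from (3a) and (6a), since

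$$r_3+r_2-[\rho-\epsilon]^+=I(U;Y_2)-O(\epsilon).$$

In Theorem 1, receiver 2 reads $C^{(b)}$ from $J_3$ in block $b+1$ and so finishes decoding block $b$. Each receiver then removes its key from its ciphertext.

5) Probability of error analysis:

Let the *reference system* be the one in which every hash is computed from its true argument. The actual code agrees with it unless one of the recovery steps above fails. Section III-B shows that, in the reference system, the law of $J$ in each block is exponentially close to uniform in total variation. Also, $J$ is independent of that block's codebook and hash functions. For fixed $N$, all recovery steps therefore succeed w.h.p.

### *B. Equivocation Calculation*

We need a form of privacy amplification for nested arguments. It is a version of the random binning bound of Yassaee *et al.* [17], and we include its proof.

*Lemma 1:* Let $B_1,\dots,B_L,E$ be finite random variables, with each $B_l$ a function of $B_{l+1}$. Hash $B_l$ to $M_l$ values, using independent uniformly random functions. Suppose that, with probability at least $1-\delta$,

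$$P(B_l|E)\le\frac{\theta}{M_1\cdots M_l}\qquad\text{for all }l.\tag{9}$$

Then the tuple of hashes is within total variation $\delta+\frac12\sqrt{L\theta}$ of being uniform and independent of $E$ and the hash functions.

*Proof:* Put $M=M_1\cdots M_L$ and fix $E=e$. Let $Q$ be the law of $B_L$ restricted to the values satisfying (9). Let $q$ be its mass and $\tilde Q$ its image under the hashes.

Two values that agree at exactly the first $l$ levels collide with probability $1/(M_{l+1}\cdots M_L)$. In $\mathbb E\sum_s\tilde Q(s)^2$, the pairs with $l=0$ contribute at most $q^2/M$. By (9), each $l\ge1$ contributes at most $\theta/M$. Hence

$$\mathbb E\sum_s\big(\tilde Q(s)-q/M\big)^2\le L\theta/M.$$

By the Cauchy–Schwarz inequality, the expected $\ell_1$ distance is at most $\sqrt{L\theta}$. Restoring the discarded mass adds at most $2(1-q)$. Averaging over $e$ completes the proof. ■

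*One block.* Let $J$ be uniform, let $\mathcal C$ be the codebook, and put $E=(\mathcal C,J_{K+1},\mathbf Z)$. Say that $B$ has *uncertainty $g$* if $P(B|E)\le2^{-m(g-O(\epsilon))}$ w.h.p. We have

$$P(J_K,\dots,J_1,\mathbf Y_{\ge k}|E)=\frac{2^{-m(r_1+\dots+r_K)}\,p(\mathbf Y_{\ge k},\mathbf Z|\mathbf X)}{P(\mathbf Z|\mathcal C,J_{K+1})}.$$

By Markov's inequality, the denominator is at least $2^{-m\epsilon}p(\mathbf Z|\mathbf T)$, except with probability $2^{-m\epsilon}$. Averaged over $\mathcal C$, the selected codewords and the outputs are i.i.d. Hoeffding's inequality then shows that $(J_K,\dots,J_1,\mathbf Y_{\ge k})$ has uncertainty

$$r_1+\dots+r_K-I(X;Z|T)+H(Y_{\ge k}|X,Z).\tag{10}$$

Next, suppose that $B'$ lies w.h.p. in a list of size $2^{m\ell}$ determined by $(B,E)$. Then $P(B'|B,E)\ge2^{-m(\ell+\epsilon)}$ w.h.p. Deleting $B'$ from $(B,B')$ therefore lowers the uncertainty by at most $\ell$. We apply this to the lists supplied by (P).

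For Theorem 1, let $\sigma$ be the right side of (3b). By (10), $(\mathbf Y_2,J_2,J_1)$ has uncertainty $\sigma+H(Y_2|X,Z)$. Deleting $J_1$ costs $I(X;Y_1|U)-I(X;Y_2|U)$, and then deleting $J_2$ costs $\rho$. Up to $O(\epsilon)$, we obtain the following values.

| Level | Uncertainty | Total hash rate up to this level |
|---|---|---|
| $\mathbf Y_2$ | $H(Y_2\vert Z,T)$ | $H(Y_2\vert Y_1,Z)+R_2$ |
| $(\mathbf Y_2,J_2)$ | $H(Y_2\vert Z,T)+\rho$ | $H(Y_2\vert Y_1,Z)+R_2+\rho$ |
| $(\mathbf Y_2,J_2,J_1)$ | $H(Y_2\vert X,Z)+\sigma$ | $H(Y_2\vert X,Z)+R_1+R_2$ |

By (3a) and (3b), the uncertainty strictly exceeds the hash rate in every row.

For Theorems 2 and 3, $\mathbf Y_k$ places $J$ in a list of rate $D_1-D_k-I(X;Y_k|U_k)+O(\epsilon)$. Hence $\mathbf Y_{\ge k}$ has uncertainty

$$\begin{aligned}&D_k+I(X;Y_k|U_k)-I(X;Z)+H(Y_{\ge k}|X,Z)\\&\qquad=\sum_{j=k}^K\big[I(X;Y_j|Y_{j+1},U_{j+1})+H(Y_j|Y_{j+1},X)\big]=H_k.\end{aligned}$$

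The first equality follows by writing $I(X;Y_j|Y_{j+1},U_{j+1})=I(X;Y_j|U_{j+1})-I(X;Y_{j+1}|U_{j+1})$ and collecting terms.

In Theorem 3, the total hash rate up to this level is $R_{\ge k}<H_k$, where we omit levels with $R_{\ge k}=0$. In Theorem 2, it is $R_{\ge k}+\phi_k+O(\epsilon)$. Since $\phi_k=\sum_{j=k}^KH(Y_j|Y_{j+1},Y_{k-1})$, the second bound in (4) equals $H_k-\phi_k$, so the inequality is again strict.

Lemma 1 now applies in every case. The keys and public hashes of a block are jointly within an exponentially small distance $\delta_m$ of being uniform and independent of $E$ and the hash functions.

*All blocks.* Fix the messages, and let $E^{(b)}$ denote $E$ together with the hash functions of block $b$. Enlarge the wiretapper's view to include every $E^{(b)}$ and all public hashes.

Let system $b$ be the reference system with all hashes of blocks $1,\dots,b$ replaced by fresh uniform strings. In systems $b-1$ and $b$, the string $J$ of block $b$ is exactly uniform by (8). The earlier view consists of $C^{(b-1)}$, which is a function of $E^{(b)}$, and of variables that are independent of block $b$. Later blocks are generated from the hashes of block $b$ by the same rule in both systems. Consequently, the two views differ by at most $\delta_m$ in total variation.

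The same comparison shows that each $J$ in the reference system is within $N\delta_m$ of uniform, as needed in step 5.

In system $N$, every key is an independent one-time pad, so the view does not depend on the messages. Let $W=(W_1,\dots,W_K)$, and let $\Gamma$ collect all codebooks and hash functions. After including the probability of a recovery failure, $W$ and $(V,\Gamma)$ are within an exponentially small distance $\delta'_m$ of independence. Continuity of entropy gives

$$I(W;V|\Gamma)\le\delta_m'NmR_{\ge1}+h(\delta_m')\longrightarrow0.$$

Some realization of $\Gamma$ therefore makes both the leakage and the error probability small. Letting $m\to\infty$ and then $N\to\infty$ proves the three direct parts. ■

## IV. Proof of Converse

We write $\lesssim$ for an inequality that holds up to $o(n)$. Put $G_k^i=(\Omega_k,\mathbf Y_k^i)$ and $G_k=G_k^n$, with $\Omega_k$ constant under secure feedback. Define

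$$U_{k,i}=(W_{\ge k},\,G_{\ge k}^{i-1},\,\mathbf Z^{i-1}),\qquad k=1,\dots,K,\tag{11}$$

and let $U_{K+1,i}$ be constant. These variables are nested and contain no future outputs. Together with $T_i$, they are independent of the outputs at time $i$ given $X_i$.

Under either form of feedback, the estimate of $W_k$ is a function of $(G_{\ge k},\mathbf Z)$. As in [6], Fano's inequality and physical degradedness give

$$\begin{aligned}nR_k&\lesssim I(W_k;G_{\ge k},\mathbf Z|W_{>k})\\&=\sum_{i=1}^nI(W_k;Y_{k,i}|W_{>k},G_{\ge k}^{i-1},\mathbf Z^{i-1})\le\sum_{i=1}^nI(U_{k,i};Y_{k,i}|U_{k+1,i}).\end{aligned}\tag{12}$$

For $k=1$, we may replace $U_{1,i}$ by $X_i$.

The secrecy condition and Fano's inequality also give

$$nR_{\ge k}\lesssim I(W_{\ge k};G_{\ge k}|V)\lesssim\sum_{j=k}^KI(A;G_j|W_{>j},G_{>j},V).\tag{13}$$

The second step uses the chain rule and $H(W_{>j}|G_{>j},V)=o(n)$.

Under secure feedback, the $j$th term of (13) is at most

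$$H(\mathbf Y_j|W_{>j},\mathbf Y_{>j},\mathbf Z)\le\sum_{i=1}^nH(Y_{j,i}|Y_{j+1,i},U_{j+1,i}).\tag{14}$$

For public feedback, we apply the argument of [7], [8] across a cut in the chain, treating the weakest receivers and their messages as part of the wiretapper.

*Lemma 2:* Under public feedback, for $1\le j\le l\le K$,

$$I(A,G_{<j};G_j,\dots,G_l|W_{>l},G_{>l},V)\le\sum_{i=1}^nI(Y_{j-1,i};Y_{j,i}|Y_{l+1,i},U_{l+1,i},T_i).\tag{15}$$

*Proof:* Let

$$\Phi_i=I(A,G_{<j}^i;G_j^i,\dots,G_l^i|W_{>l},G_{>l}^i,T_{i+1}).$$

Then $\Phi_0=0$, and $\Phi_n$ is the left side of (15). Write $\Phi_{i-1}=I(\alpha;\beta|\gamma)$, so that $\gamma$ is equivalent to $(U_{l+1,i},T_i)$. Split the channel variables at time $i$ into

$$\xi=(Y_{0,i},\dots,Y_{j-1,i}),\quad\xi'=(Y_{j,i},\dots,Y_{l,i}),\quad\xi''=(Y_{l+1,i},\dots,Y_{K+1,i}).$$

Each feedback symbol is a function of the current conditioning and one side of the mutual information. Adding it to the conditioning cannot increase that information. Thus

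$$\begin{aligned}\Phi_i&\le I(\alpha,\xi;\beta,\xi'|\gamma,\xi'')\\&\le I(\alpha,\xi,\xi'';\beta|\gamma)+I(\alpha,\xi;\xi'|\beta,\gamma,\xi'')\\&\overset{(a)}{\le}\Phi_{i-1}+I(\xi;\xi'|\xi'',\gamma)\\&\overset{(b)}{=}\Phi_{i-1}+I(Y_{j-1,i};Y_{j,i}|Y_{l+1,i},\gamma).\end{aligned}$$

In (a), the first term uses the fact that $X_i$ is a function of $(\alpha,\gamma)$, and the second uses $(\alpha,\beta,\gamma)\to\xi\to(\xi',\xi'')$. Step (b) follows from (1). Summing over $i$ proves the lemma. ■

Applying Lemma 2 with $l=j$ to each term of (13) gives

$$nR_{\ge k}\lesssim\sum_{j=k}^K\sum_{i=1}^nI(Y_{j-1,i};Y_{j,i}|Y_{j+1,i},U_{j+1,i},T_i).\tag{16}$$

*Theorems 2 and 3.* Removing $T_i$ from (16) cannot decrease any term, since $(U_{j+1,i},T_i)\to Y_{j-1,i}\to(Y_{j,i},Y_{j+1,i})$. Let $Q$ be an independent uniform time index. Put $X=X_Q$, $Y_k=Y_{k,Q}$, and $U_k=(Q,U_{k,Q})$ for $2\le k\le K$. In the terms with $j=K$, dropping the conditioning on $Q$ can only increase the bound. Then (12) and (14) give (5), while (12) and (16) give the outer bound of Theorem 2.

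Suppose now that $Y_1,\dots,Y_{K-1}$ are functions of $(X,Z)$. For $k\le j\le K$,

$$\begin{aligned}I(Y_{j-1};Y_j|Y_{j+1},U_{j+1})&=I(Y_{j-1};Y_j|Y_{j+1},Z,U_{j+1})\\&\le I(X;Y_j|Y_{j+1},Z,U_{j+1})\\&\le I(Y_{k-1};Y_j|Y_{j+1},U_{j+1}).\end{aligned}$$

Hence the outer bound lies within the closure of (4), which completes Theorem 2.

*Theorem 1.* Let $K=2$ and $\hat U_i=(U_{2,i},T_i)$. From (12),

$$nR_2\lesssim\sum_iI(\hat U_i;Y_{2,i}).\tag{17}$$

From (16) with $k=2$ and $k=1$,

$$nR_2\lesssim\sum_iI(Y_{1,i};Y_{2,i}|Z_i,T_i),\tag{18}$$

$$n(R_1+R_2)\lesssim\sum_i\big[I(Y_{1,i};Y_{2,i}|Z_i,T_i)+I(X_i;Y_{1,i}|Y_{2,i},\hat U_i)\big].\tag{19}$$

The first step of (13), followed by Lemma 2 with $(j,l)=(1,2)$, gives

$$n(R_1+R_2)\lesssim I(A;G_1,G_2|V)\le\sum_iI(X_i;Y_{1,i}|Z_i,T_i).\tag{20}$$

We bound the middle term of (20) once more. Since $V$ contains $\mathbf Z$ and is a function of $(G_1,G_2,\mathbf Z)$,

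$$I(A;G_1,G_2|V)=I(A;G_1,G_2,\mathbf Z)-I(A;V).$$

The variables $(W_2,G_1^{i-1},G_2^{i-1},\mathbf Z^{i-1})$ determine $\hat U_i$. Therefore

$$\begin{aligned}I(A;G_1,G_2,\mathbf Z)&\le H(W_2)+\sum_iI(A;Y_{1,i}|W_2,G_1^{i-1},G_2^{i-1},\mathbf Z^{i-1})\\&\le nR_2+\sum_iI(X_i;Y_{1,i}|\hat U_i).\end{aligned}$$

Because $X_i$ is a function of $(A,T_i)$, we also have

$$I(A;V)\ge\sum_iI(A;Z_i|T_i)=\sum_iI(X_i;Z_i|T_i).$$

Combining these estimates with (17) yields

$$n(R_1+R_2)\lesssim\sum_i\big[I(\hat U_i;Y_{2,i})+I(X_i;Y_{1,i}|\hat U_i)-I(X_i;Z_i|T_i)\big].\tag{21}$$

Finally, put $T=(Q,T_Q)$ and $U=(Q,\hat U_Q)$. Then $T\to U\to X\to Y_1\to Y_2\to Z$ and $I(U;Y_2|Q)\le I(U;Y_2)$. Inequalities (17) and (18) give (3a). Inequalities (21), (20) and (19) give (6a), (6b) and (6c), respectively. This proves the converse to Theorem 1. ■

## V. Conclusion

For the finite physically degraded BC with an external wiretapper, we have found the secrecy capacity region with public feedback for two receivers, and with secure feedback for any number of receivers. With public feedback and $K$ receivers, we have found it when the first $K-1$ outputs are functions of the input and the wiretapper's output. The examples show that the theorems of [6] and [7], [8] on the uselessness of feedback do not extend to the combined model.

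The public feedback region for general noisy channels with $K\ge3$ remains open. For channels that are not nested, our codes need stronger receivers to hear the feedback of weaker ones, and our public feedback codes also need the wiretapper's output. We have not determined the regions without these assumptions.
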